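# POLYNOMIAL ROUTE AMPLIFICATION: WHY NEARLY IDENTICAL DIFFUSION STATES RARELY REACH DIFFERENT OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how often the probability-flow sampler of a diffusion model magnifies a small change of state. For multimodal data, the worst-case magnification is exponential in the squared distance between modes, and information budgets control only the mean of its logarithm. We prove that it has a polynomial tail. Consider any mixture of $K$ log-concave laws whose potentials have Hessian spectra in a common interval of ratio $\kappa$. With probability $1-\delta$, the Jacobian of the sampler has norm at most $(2K/\delta)^{C(1+\log\kappa)}$. The constant is universal, so the bound is independent of the dimension, weights, locations, and noise range. It follows from a local counterpart of the Kim–Milman contraction theorem: a log-concave component of mass $\pi$ is reached with magnification polynomial in $1/\pi$, of degree logarithmic in the noise range, whatever the rest of the data may be. We deduce certified perturbation radii, seed-by-seed accuracy of DDIM under adversarial denoiser errors, and a zero-noise tube bound that holds uniformly over all $K$-point data sets.

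## 1 INTRODUCTION

Generate an image, change the seed in its sixth decimal place, and generate again. Usually the picture is the same. Occasionally a harbor becomes a mountain. Anonymous (2026) explains the second outcome by competition between *routes*, the components of the data law. Near a tie between routes the denoiser is steep, and the remaining flow magnifies the displacement. That explanation is local. It leaves open how much of the state space is affected once the flow has stretched and folded all these ties.

The available answers are weak. A uniform Lipschitz bound must be exponential in the squared separation, even for two routes. The information budget of Anonymous (2026, Theorem 30) bounds the magnification by $e^{I/\delta}$ with probability $1-\delta$, where the acquired information $I$ can be proportional to the dimension. For $K$ log-concave routes, the same reasoning improves this to $K^{1/\delta}$. That still permits one seed in a thousand to be magnified by $2^{1000}$ in a two-mode model.

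We replace $K^{1/\delta}$ by a power of $K/\delta$. The proof starts at an output of one route and runs two flows back toward noise, one for the data and one for the route alone. A weighted average of the two positions is an injective function of the output, which gives an inequality for Jacobian determinants. For optimal transport, such an inequality controls stretching because the Jacobian is symmetric. A diffusion flow also rotates, and rotation enters with the wrong sign. The key step is an identity showing that, along a probability flow, rotation must be paid for by stretching.

We make three contributions:

1. **We bound amplification by route mass.** The bound is dimension-free and assumes regularity of only the route in which the trajectory ends.
2. **We give the information budget exponential tails.** This holds for every data law.
3. **We pass to finite perturbations.** Typical seeds tolerate changes of state, discretization, denoiser error, and changes of the data law, with polynomial constants.

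## 2 RELATED WORK

**Lipschitz bounds for heat-flow maps.** Kim & Milman (2012) proved that the flow map onto a 1-strongly log-concave law is a contraction. Mikulincer & Shenfeld (2023) cover Gaussian mixtures, with a constant exponential in the squared diameter of the means. Stéphanovitch (2026) treats Hölder perturbations of strongly log-concave laws, with constants exponential in the perturbation parameters. Chewi et al. (2026) derive stability in the target from such uniform bounds. Separated modes force large Jacobians on any generator (Tam et al., 2026). We bound the probability of meeting them.

**Average and local sensitivity.** Anonymous (2026) identifies between-route covariance with flow strain and information gain, and proves a small-radius tube law for regular boundaries. Sarkar (2026) computes amplification across a binary interface, and Pierret et al. (2026) describe the terminal cells of atomic data. Liang et al. (2024) bound local expansion through tails of the posterior covariance. Gao & Jiao (2026) prove high-probability regularity of the denoiser for arbitrary data, and Appendix B.4 uses a crude form of their posterior-moment device. Our main estimate concerns the time-ordered product of the local Jacobians.

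**Deterministic sampling.** Polynomial guarantees for the output *distribution* are known using corrector steps (Chen et al., 2023) or control of the Jacobian of the score error (Li et al., 2024). The Wasserstein analyses of Gao & Zhu (2024) and Kremling et al. (2025) follow individual trajectories. They assume strong log-concavity or pay exponentially for its failure. Like them, we measure denoiser error at the sampler's own iterates.

**Borrowed tools.** Averaging a transport map with the identity is McCann's (1997) displacement interpolation. Retaining the determinant remainder follows Cordero-Erausquin (2002), and the same determinant appears in Ramer (1974). Lemma 8 is an instance of the variational inequality for convex gradient flows (Ambrosio et al., 2008). To our knowledge, the rotation identity of Lemma 9 and its combination with these tools are new.

## 3 ROUTE MASS CONTROLS AMPLIFICATION

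Notation for the proofs is collected in Appendix A. Complete proofs appear in Appendix B.

### 3.1 Envelopes measure the anisotropy of a route

Let $X\sim\Pi$ take values in $\mathbb R^d$, and let $G$ be an independent standard Gaussian. Write $p_s$ for the density of $Y_s=X+\sqrt s\,G$ and $m_s(y)=\mathbb E[X\mid Y_s=y]$. Then $Dm_s=\operatorname{Cov}(X\mid Y_s)/s\succeq0$. Fix $0<q<Q$. The sampler $\Phi=\Phi_{q\leftarrow Q}$ integrates

$$\frac{dy_s}{ds}=\frac{y_s-m_s(y_s)}{2s}\tag{1}$$

from $Q$ down to $q$, and carries $p_Q$ to $p_q$.

A *route of mass* $\pi\in(0,1]$ is a probability law $\nu$ with $\Pi\ge\pi\nu$. Let $\bar m_s$ be its own denoiser. An *envelope* consists of $C^1$ functions $\ell:[q,\infty)\to[0,1]$ and $\theta:[q,\infty)\to[0,\infty)$ such that, everywhere,

$$Dm_s\succeq\ell(s)I,\qquad \ell(s)I\preceq D\bar m_s\preceq(\ell(s)+\theta(s))I,\qquad s\theta'(s)\le\ell(s)\theta(s).\tag{2}$$

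Define the *anisotropy* of the envelope and the *amplification* of a trajectory by

$$\Delta=\int_q^Q\frac{\theta(s)}{2s}\,ds,\qquad \mathcal A=\|D\Phi(y_Q)\|\,\exp\int_q^Q\frac{1-\ell(s)}{2s}\,ds.\tag{3}$$

Here $\|\cdot\|$ is the operator norm. In particular, $\mathcal A\ge\|D\Phi(y_Q)\|$. If every $\bar m_s$ is $h$-Lipschitz, then $\ell=0$, $\theta=h$ is an envelope, with no condition on $\Pi$.

For $0\le\alpha\le\beta\le\infty$ with $\alpha$ finite, say that $\nu$ has *type* $(\alpha,\beta)$ if

$$\frac{\alpha}{\alpha+s}I\preceq D\bar m_s\preceq\frac{\beta}{\beta+s}I\qquad\text{for all }s>0.$$

Point masses have type $(0,0)$. Every log-concave law has type $(0,\infty)$, because its Gaussian convolutions are log-concave. A density $e^{-V}$ with $I/\beta\preceq\nabla^2V\preceq I/\alpha$ has type $(\alpha,\beta)$. This follows from the Brascamp–Lieb and Cramér–Rao bounds: a potential with Hessian between $aI$ and $bI$ gives covariance between $I/b$ and $I/a$ (see Chewi & Pooladian, 2023).

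**Proposition 1 (Envelopes for mixtures).** *Let $\nu$ have type $(\alpha,\beta)$. Suppose that $\Pi$ is a finite mixture of laws of this type, or that $\alpha=0$ and $\Pi$ is arbitrary. Then $\ell=\alpha/(\alpha+s)$ and $\theta=\beta/(\beta+s)-\ell$ form an envelope, and*

$$e^{2\Delta}=\frac{(\beta+q)(\alpha+Q)}{(\alpha+q)(\beta+Q)}.\tag{4}$$

*Thus $\Delta=0$ if $\alpha=\beta$, and otherwise $\Delta\le\frac12\log\min\{\beta/\alpha,\,Q/q\}$.*

### 3.2 One regular route, arbitrary competitors

Write $\mathbb E_\nu$ for expectation over the trajectory of (1) whose endpoint has law $\nu*\mathcal N(0,qI)$. Equivalently, run the sampler from $p_Q$ and retain each trajectory with the posterior probability of the route at its endpoint.

**Theorem 2 (Polynomial route amplification).** *There is a universal constant $C_0$ with the following property. For every data law, every route $\nu$ of mass $\pi$, and every envelope,*

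$$\mathbb E_\nu\,\mathcal A^{1/k}\le\frac2\pi,\qquad k=C_0(1+\Delta).\tag{5}$$

With $\ell=0$, the remaining mass is unrestricted. It may be fractal or contain exponentially many modes, and it may steer the trajectory through most of the noise range. It affects the bound only through $\pi$.

**Corollary 3 (Log-concave mixtures).** *Let $\Pi$ be a mixture of $K$ laws of type $(\alpha,\beta)$, with $\Delta$ as in (4). For $Y_Q\sim p_Q$, with probability at least $1-\delta$,*

$$\|D\Phi(Y_Q)\|\le\sqrt{\frac{\alpha+q}{\alpha+Q}}\,\Big(\frac{2K}{\delta}\Big)^{C_0(1+\Delta)}.\tag{6}$$

For bounded $\beta/\alpha$, the degree stays bounded as $q\downarrow0$ and $Q\uparrow\infty$. For arbitrary log-concave routes, including uniform laws on convex bodies of different dimensions, it is $O(1+\log(Q/q))$.

For comparison, Theorem 2 of Anonymous (2026) bounds $\log\mathcal A-\Delta$ by an integrated between-route strain whose mean is at most $\log K$. This gives $\mathcal A\le e^{\Delta}K^{1/\delta}$ with probability $1-\delta$, which is adequate for constant $\delta$. Equation (6) improves the dependence on $\delta$ exponentially.

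### 3.3 The information budget has exponential tails

Every law is a mixture of point masses, so the method also applies without any regular route. Let

$$\iota(x,y)=\log\frac{\mathcal N(y;x,qI)}{p_q(y)}$$

be the information density. Its mean at $(X,Y_q)$ is $I(X;Y_q)$.

**Theorem 4 (Exponential information budget).** *Let $\Pi$ be arbitrary and take $\ell=0$ in (3). For every $x\in\mathbb R^d$, the trajectory ending at $Y=x+\sqrt q\,G$ satisfies*

$$\mathbb E\big[\mathcal A^{1/16}e^{-\iota(x,Y)/4}\big]\le2.\tag{7}$$

*In particular, if $\Pi$ consists of $K$ atoms and $Y_Q\sim p_Q$, then $\mathbb E\,\mathcal A^{1/16}\le2K^{1/4}$.*

Thus $\log\mathcal A$ exceeds $4\iota+16r$ with probability at most $2e^{-r}$. The first-moment budget gives a tail of order $1/r$. The price is the factor four, and the information already present at level $Q$ is not subtracted.

## 4 FINITE-RADIUS ROUTE STABILITY

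### 4.1 Typical seeds tolerate adversarial errors

Let $\Pi$ be as in Corollary 3 and let $0<\delta<1/2$. For a universal constant $C_1$, put

$$T=\tfrac12\log(Q/q),\qquad L=\sqrt{1+\alpha/q}\,(4K/\delta)^{k},\qquad B=C_1d^{3/2}(1+T)L.$$

On the grid $\sigma_j=\sqrt Q\,e^{-jT/n}$, the $n$-step DDIM sampler is

$$\hat y_{j+1}=\hat m_j+\frac{\sigma_{j+1}}{\sigma_j}(\hat y_j-\hat m_j).$$

We allow the predictions $\hat m_j$ to be arbitrary vectors. Their mean normalized error is

$$\varepsilon_{\rm net}=\frac1n\sum_{j<n}\frac{|\hat m_j-m_{\sigma_j^2}(\hat y_j)|}{\sigma_j}.$$

**Theorem 5 (Seed-by-seed stability).** *Statements (i) and (ii) hold for all $y$ in a set of $p_Q$-probability at least $1-\delta$.*

*(i) Every $y'$ with $|y'-y|\le\sqrt Q/(4B^3)$ satisfies $|\Phi(y')-\Phi(y)|\le2L\sqrt{q/Q}\,|y'-y|$.*

*(ii) Every DDIM run from $\hat y_0=y$ with $1/n+\varepsilon_{\rm net}\le1/(8B^5)$ satisfies*

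$$|\hat y_n-\Phi(y)|\le4B^3\sqrt q\,(1/n+\varepsilon_{\rm net}).$$

*(iii) Let $\Pi'$ have finite second moment and sampler $\Phi'$. If $\mathrm{KL}(\Pi'\|\Pi)\le\eta^2$ with $0<\eta\le1/(4B^4)$, then $|\Phi'(Y_Q)-\Phi(Y_Q)|\le2B^2\sqrt q\,\eta$ with probability at least $1-2\delta$ over $Y_Q\sim p_Q$.*

For bounded $\beta/\alpha$, the number $B$ is polynomial in $d$, $K$, $1/\delta$, $\alpha/q$, and $\log(Q/q)$. The locations of the routes do not appear. A Gaussian initialization requires $Q$ to be large compared with the squared separation, which costs only a logarithm. Part (ii) requires no regularity of the network.

### 4.2 Terminal boundaries have uniformly thin tubes

For atomic data we can continue to zero noise and remove the dimension altogether.

**Theorem 6 (Zero-noise tube bound).** *Let $\Pi$ consist of $K$ atoms and let $Y_Q\sim p_Q$. For every $r>0$, with probability at least*

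$$1-C(K^9r)^{1/33},$$

*all trajectories started within distance $r\sqrt Q$ of $Y_Q$ converge to the same atom. The constant $C$ is universal.*

The tube law of Anonymous (2026, Equation 11) is linear in $r$, but it is asymptotic, and its coefficient is an integral over the transported boundary. Theorem 6 holds at every radius, for all weights and configurations. It covers the whole ball, and hence every probe cloud inside it.

## 5 EXACT EXAMPLES AND SCOPE

**An exceptional set is necessary.** For equal atoms at $\pm a$, the trajectory at the origin is stationary and $Dm_s(0)=a^2/s$. Its amplification is $\exp\{\frac{a^2}{2}(1/q-1/Q)\}$.

**Polynomial dependence is necessary.** Powers of both $K$ and $1/\delta$ are already needed on the line.

**Proposition 7 (Atoms on a line).** *Let $\Pi$ be uniform on $\{1,\dots,K\}\subset\mathbb R$ with $K\ge2$, and take $\ell=0$. As $q\downarrow0$ and $Q\uparrow\infty$,*

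$$\liminf\mathbb P(\mathcal A>3K/4)\ge\tfrac12,\qquad \mathbb E\,\mathcal A\to\infty.$$

**What is not proved.** The exponents are not optimized, and the proof gives $C_0=2112$. The results therefore establish scaling laws and are too loose for numerical certificates. A single Gaussian route can have $\mathcal A=e^\Delta$, so some dependence on $\Delta$ is unavoidable. We do not know whether $(2K/\delta)^{C(1+\Delta)}$ can be improved to $e^{C\Delta}(2K/\delta)^C$. Classifier-free guidance is not covered.

## 6 CONCLUSION

Route competition can make a deterministic sampler exponentially sensitive at particular states. The mass of a regular route limits how often this happens on the way to that route, independently of the dimension and of the positions of its competitors. For mixtures of well-conditioned log-concave laws, this gives polynomial stability at typical seeds.

# APPENDIX

## A NOTATION

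Time $t\ge0$ runs from the output toward noise. The variance is $s=qe^{2t}$ and the normalized state is $z=y/\sqrt s$. The sampler runs from $T=\frac12\log(Q/q)$ to $0$. A bar marks an object built from $\nu$ in place of $\Pi$.

| Symbol | Meaning |
|---|---|
| $\gamma$ | Standard Gaussian density |
| $\rho_t$ | Density of $X/\sqrt s+G$ |
| $v_t(z)=z+\nabla\log\rho_t(z)$ | Posterior mean of $X/\sqrt s$ |
| $\Gamma_t=Dv_t$ | Posterior covariance of $X/\sqrt s$, equal to $Dm_s$ |
| $S_t$ | Flow of $\dot z=-v_t(z)$ from time $0$ |
| $z_t=S_t(z_0)$, $\bar z_t=\bar S_t(z_0)$ | Two trajectories with the same output |
| $w_t=z_t-\bar z_t$ | Their separation |
| $U_t=DS_t\,(D\bar S_t)^{-1}$, $H_t=I-U_t$ | Relative Jacobian and its deviation from $I$ |
| $\mathcal E_t=\frac12(\lVert U_t\rVert_F^2-d)-\log\det U_t$ | Stretching energy |
| $g_t=\log(\rho_t/(\pi\bar\rho_t))$ | Negative log posterior of the route |
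| $\ell_t,\ \theta_t$ | The envelope at $s=qe^{2t}$ |
| $u_t=\int_0^t\theta_r\,dr$ | Anisotropy clock, with $u_T=\Delta$ |

## B PROOFS

### B.1 The normalized flow

In these coordinates, (1) becomes $\dot z=-v_t(z)$, and differentiating the Gaussian kernel gives $\partial_t\rho_t=\operatorname{div}(\rho_tv_t)$. The field is smooth. By Jensen's inequality,

$$e^{|z-v_t(z)|^2/2}\le\mathbb E[e^{|G|^2/2}\mid z]=\gamma(0)/\rho_t(z)\le2e^{(|z|+r_0/\sqrt q)^2/2},$$

where $\mathbb P(|X|\le r_0)\ge1/2$. Hence $v_t$ grows at most linearly, $S_t$ is a global diffeomorphism, and

$$\rho_t(z_t)\det DS_t=\rho_0(z_0),\qquad \bar\rho_t(\bar z_t)\det D\bar S_t=\bar\rho_0(z_0).\tag{8}$$

For $t\le t'$, define along a trajectory

$$J_{t\leftarrow t'}=DS_t\,(DS_{t'})^{-1},\qquad a(t,t')=\log\|J_{t\leftarrow t'}\|-\int_t^{t'}\ell_r\,dr.$$

Since $\Gamma_t\succeq\ell_tI$, all singular values of $e^{-\int_t^{t'}\ell}J_{t\leftarrow t'}$ are at least one. Therefore $a$ is nonnegative, subadditive over adjacent intervals, and increasing under inclusion of intervals. Moreover, $\log\mathcal A=a(0,T)$.

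The envelope gives $\|DS_t\|\le e^{-\int_0^t\ell}$ and $\|(D\bar S_t)^{-1}\|\le e^{\int_0^t\ell+u_t}$. Also, $\mathcal E_t$ is the sum of the nonnegative terms $(\varsigma^2-1)/2-\log\varsigma$ over the singular values $\varsigma$ of $U_t$. Consequently,

$$\|U_t\|\le e^{u_t},\qquad a(0,t)\le u_t+\log\|U_t^{-1}\|\le u_t+\tfrac12+\mathcal E_t.\tag{9}$$

*Proof of Proposition 1.* The lower bound on $Dm_s$ is automatic if $\alpha=0$. For mixtures it follows from the law of total covariance. For finite $\beta$,

$$\theta=\frac{s(\beta-\alpha)}{(\alpha+s)(\beta+s)},\qquad s\theta'=\Big(\ell-\frac{s}{\beta+s}\Big)\theta\le\ell\theta.$$

Integration gives (4). The case $\beta=\infty$ is the limit of these formulas. □

### B.2 Three comparisons between the two flows

The next three lemmas use only (2). They do not require $\Pi\ge\pi\nu$.

**Lemma 8 (The data flow keeps the route plausible).** *For every $z_0$ and $t$,*

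$$\tfrac12\theta_t|w_t|^2+\int_0^t\theta_r\,g_r(z_r)\,dr\le\int_0^t\theta_r\,g_r(\bar z_r)\,dr.$$

*Proof.* Suppress the time index. The functions $\psi=\log\rho+|\cdot|^2/2$ and $\bar\psi=\log\bar\rho+|\cdot|^2/2$ are $\ell$-convex, and $g=\psi-\bar\psi-\log\pi$. Hence

$$\begin{aligned}\frac{d}{dt}\frac{|w|^2}{2}&=\langle\nabla\psi(z),\bar z-z\rangle+\langle\nabla\bar\psi(\bar z),z-\bar z\rangle\\&\le\psi(\bar z)-\psi(z)+\bar\psi(z)-\bar\psi(\bar z)-\ell|w|^2\\&=g(\bar z)-g(z)-\ell|w|^2.\end{aligned}$$

The last condition in (2) reads $\dot\theta\le2\ell\theta$. Thus $\frac{d}{dt}(\theta|w|^2/2)\le\theta\{g(\bar z)-g(z)\}$. Integrate from $w_0=0$. □

The energy $\mathcal E_t$ vanishes on rotations, whereas $\|H_t\|_F^2$ does not. The dynamics nevertheless bound the second by the first.

**Lemma 9 (Stretching pays for rotation).** *For every $z_0$ and $t$,*

$$\|H_t\|_F^2\le\mathcal E_t+\int_0^t\theta_r\|H_r\|_F^2\,dr.$$

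*Proof.* Put $P=\Gamma_t(z_t)-\ell_tI$ and $\bar P=\bar\Gamma_t(\bar z_t)-\ell_tI$. Then $P\succeq0$, $0\preceq\bar P\preceq\theta I$, and $\dot U=-PU+U\bar P$. Differentiation gives

$$\dot{\mathcal E}=\operatorname{tr}[P(I-UU^\top)]-\operatorname{tr}[\bar P(I-U^\top U)],$$

$$\frac{d}{dt}\|H\|_F^2=2\operatorname{tr}[PUH^\top]-2\operatorname{tr}[\bar PH^\top U].$$

Substitute $I-UU^\top=H+H^\top-HH^\top$ and $UH^\top=H^\top-HH^\top$, together with the analogous formulas in the opposite order. Because $P$ and $\bar P$ are symmetric, the terms linear in $H$ cancel:

$$\frac{d}{dt}\big(\mathcal E-\|H\|_F^2\big)=\operatorname{tr}(PHH^\top)-\operatorname{tr}(\bar PH^\top H)\ge-\theta\|H\|_F^2.\tag{10}$$

Both $\mathcal E$ and $H$ vanish at time zero. □

All route competition is contained in $P$, which can be arbitrarily large. It enters (10) with a favorable sign.

**Lemma 10 (Interpolated volume inequality).** *Let $F_t=\mathcal E_t-\frac34\|H_t\|_F^2$. If $u_t\le1/8$ and $z_0\sim\bar\rho_0$, then*

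$$\mathbb E\exp\Big\{\tfrac14\big[F_t+g_0(z_0)-g_t(z_t)-\tfrac12\theta_t|w_t|^2\big]\Big\}\le1.$$

*Proof.* The map $S_t\circ\bar S_t^{-1}$ sends $\bar z_t$ to $z_t$ and has Jacobian $U_t$. By (9), it is globally $5/4$-Lipschitz. Therefore $\bar z_t\mapsto\frac34\bar z_t+\frac14z_t$ is injective, and its Jacobian $I-H_t/4$ has positive determinant. Since $\bar z_t\sim\bar\rho_t$, a change of variables gives

$$\mathbb E\left[\frac{\bar\rho_t(\frac34\bar z_t+\frac14z_t)}{\bar\rho_t(\bar z_t)}\det(I-H_t/4)\right]\le1.\tag{11}$$

We bound the two factors from below. Since $\nabla^2\log\bar\rho_t=\bar\Gamma_t-I\preceq\theta_tI$, the logarithm of the first is at least

$$\tfrac14\log\frac{\bar\rho_t(z_t)}{\bar\rho_t(\bar z_t)}-\tfrac18\theta_t|w_t|^2.$$

By (8),

$$\log\frac{\bar\rho_t(z_t)}{\bar\rho_t(\bar z_t)}=g_0(z_0)-g_t(z_t)-\log\det U_t.$$

For the second factor, let $\chi(r)=\log\det(I-rH_t)$ on $[0,1/4]$. The singular values of $I-rH_t=(1-r)I+rU_t$ are at least $1-9r/4$. Hence

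$$\chi''(r)=-\operatorname{tr}\big[((I-rH_t)^{-1}H_t)^2\big]\ge-\frac{\|H_t\|_F^2}{(1-9r/4)^2}.$$

Moreover,

$$\int_0^{1/4}\frac{1/4-r}{(1-9r/4)^2}\,dr=\frac{16}{81}\Big(\log\frac{16}{7}-\frac9{16}\Big)<\frac1{16}.$$

Taylor's formula therefore gives $\chi(1/4)\ge-\frac14\operatorname{tr}H_t-\frac1{16}\|H_t\|_F^2$. Insert both bounds in (11), and use the identity

$$-\log\det U_t-\operatorname{tr}H_t=\mathcal E_t-\tfrac12\|H_t\|_F^2.\qquad\square$$

### B.3 From short windows to the full horizon

*Proof of Theorem 2.* Now $\Pi\ge\pi\nu$, so $g\ge0$. Replace $\theta$ by $\theta+1/T$. This preserves (2), leaves $\mathcal A$ unchanged, and replaces $\Delta$ by $\Delta'=\Delta+1$. The clock $t\mapsto u_t$ becomes a bijection of $[0,\infty)$. Throughout this proof we index time by $u$.

Let $z_0\sim\bar\rho_0$, and let $\mathcal C$ be the class of random variables $Z$ with $\mathbb Ee^Z\le2/\pi$. By Jensen's inequality, $\mathcal C$ is closed under finite and integral averages. It contains every variable bounded above by one of its members, and the constants $0$ and $5/8$. It also contains $g_u(\bar z_u)$, because

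$$\mathbb Ee^{g_u(\bar z_u)}=\int\rho_u/\pi=1/\pi.$$

*Step 1: one window.* Write $\langle\cdot\rangle$ for the average over $u\in[0,1/8]$, and set

$$\zeta_u=\tfrac14\big[F_u-g_u(z_u)-\tfrac12\theta_u|w_u|^2\big]_+,\qquad f_u=g_u(z_u)+\tfrac12\theta_u|w_u|^2+4\zeta_u.$$

Lemma 10 and $g_0\ge0$ give $\mathbb Ee^{\zeta_u}\le2$, so $\zeta_u\in\mathcal C$. By construction, $f_u\ge\max\{F_u,0\}$. Lemma 8 gives both $\langle g(z)\rangle\le\langle g(\bar z)\rangle$ and $\frac12\theta_u|w_u|^2\le\frac18\langle g(\bar z)\rangle$. Thus

$$\langle f\rangle\le\tfrac98\langle g(\bar z)\rangle+4\langle\zeta\rangle.$$

Let $N(u)=\int_0^u\|H_{u'}\|_F^2\,du'$. Lemma 9 says $N'\le\mathcal E+N$, while $\mathcal E=F+\frac34N'$. Hence $N'\le4f+4N$, and Grönwall's inequality gives $\langle N'\rangle\le4e^{1/2}\langle f\rangle$. Therefore

$$\langle\mathcal E\rangle\le(1+3e^{1/2})\langle f\rangle\le6\langle f\rangle.$$

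For $u\in[1/16,1/8]$, monotonicity and (9) give $a(0,1/16)\le5/8+\mathcal E_u$. Averaging over this half of the window and using $\mathcal E\ge0$,

$$a(0,1/16)\le\tfrac58+2\langle\mathcal E\rangle\le\tfrac58+14\langle g(\bar z)\rangle+48\langle\zeta\rangle.$$

Since $1+14+48\le64$, we conclude that $a(0,1/16)/64\in\mathcal C$.

*Step 2: later windows.* The quantity $a(u,u+1/16)/64$ is a function $b_u(z_u)$ of the state at time $u$. The hypotheses persist when $q$ is increased, so Step 1 applies from time $u$ and gives

$$\int e^{b_u}\bar\rho_u\le2/\pi.$$

The state $z_u$ need not have law $\bar\rho_u$. However, $\bar\rho_0\le\rho_0/\pi$ and $S_u$ carries $\rho_0$ to $\rho_u$. The density of $z_u$ is thus at most $\rho_u/\pi=e^{g_u}\bar\rho_u$. It follows that

$$Z_u:=b_u(z_u)-g_u(z_u)\in\mathcal C.$$

*Step 3: summation.* For $r\in[0,1/16)$, cover $[0,\Delta']$ by $[0,r]$ and the windows of length $1/16$ that begin at the points $r+j/16<\Delta'$, $j\ge0$. Use subadditivity and monotonicity of $a$, and average over $r$:

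$$\begin{aligned}\frac{\log\mathcal A}{64}&\le b_0(z_0)+16\int_0^{\Delta'}\{Z_u+g_u(z_u)\}\,du\\&\le b_0(z_0)+16\int_0^{\Delta'}\{Z_u+g_u(\bar z_u)\}\,du.\end{aligned}$$

The second inequality is Lemma 8 over the whole horizon. The last expression combines members of $\mathcal C$ with total weight $1+32\Delta'\le33(1+\Delta)$. This proves (5) with $C_0=64\cdot33$. □

*Proof of Corollary 3.* The endpoint law $p_q$ is the mixture of the smoothed routes. Multiply (5) by each route's weight and sum to obtain $\mathbb E\,\mathcal A^{1/k}\le2K$. By (3), $\|D\Phi\|=\sqrt{(\alpha+q)/(\alpha+Q)}\,\mathcal A$. Apply Markov's inequality. □

*Proof of Theorem 4.* Take $\nu$ to be the point mass at $x$, with $\ell=\theta=0$ and $\pi=1$ in the definition of $g$. Then $g_0(z_0)=-\iota(x,Y)$ and $u_t=0$ for all $t$. For $t\ge T$, Lemma 9 and (9) give

$$F_t\ge\mathcal E_t/4\ge(\log\mathcal A-1/2)/4.$$

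Lemma 10 therefore yields

$$\mathbb E\big[\mathcal A^{1/16}e^{-\iota/4}e^{-g_t(z_t)/4}\big]\le e^{1/32}.$$

Both $\rho_t$ and $\bar\rho_t$ converge to $\gamma$ in $L^1$. If $z_0$ had law $\rho_0$, we would have $\mathbb E|e^{-g_t(z_t)}-1|=\|\bar\rho_t-\rho_t\|_1\to0$. By absolute continuity, $g_t(z_t)\to0$ in probability also when $z_0\sim\bar\rho_0$. Fatou's lemma proves (7).

At an atom of mass $\pi_j$ we have $\iota\le\log(1/\pi_j)$. Hence $\mathbb E\,\mathcal A^{1/16}\le2\sum_j\pi_j^{3/4}\le2K^{1/4}$. □

### B.4 Finite perturbations

Fix an exact trajectory and put $\mathcal J=\|J_{0\leftarrow T}\|\ge1$. Every intermediate propagator has norm at most $\mathcal J$, by Section B.1 with $\ell=0$. A *perturbed path of size at most* $\varepsilon$ solves

$$\hat z_t=z_T+\int_t^Tv_r(\hat z_r)\,dr+\mathfrak e([t,T]),$$

where $\mathfrak e$ is a vector measure on $[0,T]$ of total variation at most $\varepsilon$. This includes initial errors, jumps, and continuous forcing.

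**Lemma 11 (A tube around one trajectory).** *Let $\varrho>0$ and*

$$\mathcal M\ge\frac1\varrho+\int_0^T\sup_{|h|\le\varrho}\|D^2v_t(z_t+h)\|\,dt.$$

*If $0<\varepsilon\le1/(4\mathcal J^2\mathcal M)$, every perturbed path of size at most $\varepsilon$ satisfies $|\hat z_t-z_t|\le2\mathcal J\varepsilon\le\varrho$ on $[0,T]$.*

*Proof.* The difference $h_t=\hat z_t-z_t$ is left-continuous. Variation of constants gives

$$h_t=\int_{[t,T]}J_{t\leftarrow r}\,\mathfrak e(dr)+\int_t^TJ_{t\leftarrow r}\{v_r(z_r+h_r)-v_r(z_r)-\Gamma_r(z_r)h_r\}\,dr.$$

Suppose the bound fails, and let $t_*$ be the supremum of the times with $|h_t|>2\mathcal J\varepsilon$. Then $|h_{t_*}|\ge2\mathcal J\varepsilon$, while $|h_r|\le2\mathcal J\varepsilon\le\varrho$ for $r>t_*$. Taylor's formula gives

$$|h_{t_*}|\le\mathcal J\varepsilon+2\mathcal J^3\varepsilon^2\mathcal M\le\tfrac32\mathcal J\varepsilon,$$

a contradiction. □

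The tensor $D^2v_t(z)$ is the third central posterior moment of $X/\sqrt s$. For every fixed $c\in\mathbb R^d$, therefore,

$$\|D^2v_t(z)\|\le8\,\mathbb E\big[\,|X/\sqrt s-c|^3\mid z\big].\tag{12}$$

*Proof of Theorem 5.* Take $\varrho=d^{-1/2}$ and

$$M_t=\sup_{|h|\le\varrho}\mathbb E\big[\,|G|^3\mid z_t+h\big],\qquad \mathcal M=\sqrt d+8\int_0^TM_t\,dt.$$

This choice is admissible by (12). Moving the observation by $h$ shifts the residual $G$ by $h$ and reweights its posterior by $e^{-\langle h,G\rangle}$. Thus

$$M_t\le\mathbb E\big[(1+|G|)^3e^{\varrho|G|}\mid z_t\big]\;\mathbb E\big[e^{\varrho|G|}\mid z_t\big].$$

After averaging over $z_t\sim\rho_t$, the residual is standard Gaussian. Cauchy–Schwarz gives $\mathbb EM_t\le Cd^{3/2}$, so $\mathbb E\mathcal M\le C_1d^{3/2}(1+T)$ for a universal $C_1\ge1$. Also, $\mathcal J\le\sqrt{1+\alpha/q}\,\mathcal A$ and $L\ge4/\delta$. By Corollary 3 and Markov's inequality, each used with failure probability $\delta/2$, the event

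$$\mathcal J\le L\le B,\qquad \mathcal M\le B$$

has probability at least $1-\delta$. On this event, Lemma 11 applies to every $\varepsilon\le1/(4B^3)$. Note also that $B\ge4(1+T)/\delta$.

(i) Use one jump of size $|y'-y|/\sqrt Q$ at time $T$, and multiply the final normalized error by $\sqrt q$.

(ii) In the variable $b=1/\sqrt s$, the exact flow is $dz/db=m_s$, and exact-denoiser DDIM is its Euler scheme. Let $\bar G=\mathbb E[G\mid z]$. Along an exact trajectory, the residual $G=z-bx$ of a fixed clean point $x$ has derivative $(G-\bar G)/b$. Differentiating the posterior weights gives

$$\frac{d^2z}{db^2}=\frac{\operatorname{Cov}\big(G,\langle G,G-\bar G\rangle\mid z\big)}{b^2},\qquad \Big|\frac{d^2z}{db^2}\Big|\le\frac{4\,\mathbb E[|G|^3\mid z]}{b^2}.$$

The hypothesis implies $n\ge T$, so $e^{T/n}-1\le2T/n$. If the exact continuation of the $j$th iterate stays within $\varrho$ of $z_t$, then the next iterate differs from it by at most

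$$\frac{8T}{n}\int_{\text{step }j}M_t\,dt+\frac{2T}{n}\,\frac{|\hat m_j-m_{\sigma_j^2}(\hat y_j)|}{\sigma_j}.\tag{13}$$

These bounds sum to at most $\varepsilon:=2B^2(1/n+\varepsilon_{\rm net})\le1/(4B^3)$.

View DDIM as an exact path with a jump after each step. If the first $j$ jumps obey (13), Lemma 11 keeps the path with only those jumps within $\varrho$ of $z_t$. The next jump then also obeys (13). By induction, the whole run has size at most $\varepsilon$, and its final error is at most $2B\varepsilon\sqrt q$.

(iii) The $\Pi'$-trajectory $z'_t$ is a perturbed path with forcing $(v'_t-v_t)(z'_t)$. The densities $\rho_t$ and $\rho'_t$ evolve by the Ornstein–Uhlenbeck semigroup. De Bruijn's identity (Chewi et al., 2026, Lemma 3.2) states that

$$\frac{d}{dt}\mathrm{KL}(\rho'_t\|\rho_t)=-\int|v'_t-v_t|^2\rho'_t.$$

For an initial state drawn from $\rho'_T$, data processing and Cauchy–Schwarz bound the mean size of the forcing by $\eta\sqrt T$. The size therefore exceeds $B\eta$ with probability at most $\delta/2$. By Pinsker's inequality, changing the initial law to $\rho_T$ adds at most $\eta\le\delta/2$ to this probability. Apply Lemma 11 with $\varepsilon=B\eta$. □

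*Proof of Theorem 6.* Let the atoms be $x_j$, with weights $\pi_j$, and take $\varrho=1$. At a fixed noise level, represent the state as $z=x_i/\sqrt s+G$, where $i$ has law $(\pi_i)$. Put $D_j=(x_j-x_i)/\sqrt s$. The posterior weight of $j$ is at most the square root of its odds against $i$. At $z+h$ with $|h|\le1$, it is therefore at most

$$\sqrt{\pi_j/\pi_i}\,\exp\big\{\tfrac12\langle D_j,G\rangle+\tfrac12|D_j|-\tfrac14|D_j|^2\big\}.$$

Apply (12) with $c=x_i/\sqrt s$, average over $G$ and $i$, and integrate over all noise levels. The smallest admissible $\mathcal M$ in Lemma 11 then satisfies

$$\mathbb E\mathcal M\le1+8\sum_{i\ne j}\sqrt{\pi_i\pi_j}\int_0^\infty b^2e^{b/2-b^2/8}\,db\le CK.$$

Theorem 4 gives $\mathbb E\mathcal J^{1/16}\le2K^{1/4}$. For fixed $Y_Q$, both $\mathcal J$ and $\mathcal M$ increase as $q\downarrow0$, so their limits obey the same bounds. For these limits, Markov's and Hölder's inequalities give

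$$\mathbb P(4r\mathcal J^2\mathcal M>1)\le(4r)^{1/33}\big(\mathbb E\mathcal J^{1/16}\big)^{32/33}(\mathbb E\mathcal M)^{1/33}\le C(K^9r)^{1/33}.$$

Outside this event, Lemma 11 keeps every trajectory from the ball within distance $\sqrt q$ of the central trajectory at every level $q$.

Finally, $dy/d\sqrt s=\mathbb E[G\mid y]$ has mean norm at most $\sqrt d$. The central trajectory therefore has finite length almost surely. Its limit has law $\Pi$, so it is an atom, and all trajectories from the ball share this limit. □

### B.5 Atoms on a line

*Proof of Proposition 7.* Write $z_0=R/\sqrt q+G$, with $R$ uniform on $\{1,\dots,K\}$, and let $\Psi$ be the standard normal distribution function. By (8), $\mathcal A=\rho_T(z_T)/\rho_0(z_0)$. The increasing map $S_T$ preserves quantiles.

As $q\downarrow0$, we have $\rho_0(z_0)\to\gamma(G)/K$, and the quantile of $z_0$ tends to the uniform variable $V=(R-1+\Psi(G))/K$. As $Q\uparrow\infty$, $\rho_T\to\gamma$ uniformly and in $L^1$. Hence, almost surely,

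$$\mathcal A\longrightarrow\mathcal A_\infty=K\,\frac{\gamma(\Psi^{-1}(V))}{\gamma(G)}.$$

On the event $V\in[1/4,3/4]$, the numerator of the fraction exceeds $0.31$, and its denominator is less than $0.4$. This proves the first claim. The contribution of $R=1$ to $\mathbb E\mathcal A_\infty$ is

$$\int_{\mathbb R}\gamma\big(\Psi^{-1}(\Psi(x)/K)\big)\,dx.$$

The integrand has a positive limit as $x\to+\infty$, so the integral diverges. Fatou's lemma proves the second claim. □
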